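# Biclusters in a Single Random Sequence: Sharp Thresholds for Gapped Repeats and Sumsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern with $b$ specified symbols and arbitrary gaps that occurs $a$ times in a sequence $X$ is an $a\times b$ submatrix with identical rows, or bicluster, of the $n\times m$ matrix $(X_{i+j})$. For every stationary $\psi$-mixing source over a fixed finite alphabet, with $n$ and $m$ polynomially related, we find the sharp threshold for biclusters whose two sides are of order $\log n$. For Markov sources the threshold is explicit and can undergo a phase transition as the memory grows. For memoryless sources and $m=n$, we show that the side of the largest square bicluster is concentrated on two consecutive integers, which we identify. In particular, for fixed $\delta\in(0,1)$, the largest $k$ such that a $\delta$-random subset of $\{1,\dots,N\}$ contains a sumset $A+B$ with $|A|=|B|=k$ is $2\log_{1/\delta}N-2\log_{1/\delta}\log N+O(1)$ with high probability (whp). Previously this quantity was known only to lie between $(2-o(1))\log_{1/\delta}N$ and $(3+o(1))\log_{1/\delta}N$.

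**Keywords:** Bicluster, gapped pattern, mixing source, Hankel matrix, sumset, Freiman dimension.

## 1 Introduction

Biclustering looks for a set of rows of a data matrix that agree on a set of columns. To judge such a finding, one needs to know how large a bicluster chance alone produces. Park and Szpankowski (2005) answered this for an $n\times m$ matrix with independent entries. The largest square submatrix with identical rows has side asymptotic to $\log_Q nm$, where $1/Q$ is the largest symbol probability. Sun and Nobel (2008) gave finer estimates for submatrices of ones.

Park and Szpankowski point out that their problem resembles the search for common patterns in sequence data. For a sequence, however, the rows are overlapping windows of one text. Motif discovery programs (cf. Rigoutsos and Floratos (1998)) report patterns with "don't care" positions, and such a pattern together with its occurrences is exactly a bicluster of the Hankel matrix $(X_{i+j})$. For repeats without gaps the benchmark is classical (cf. Arratia and Waterman (1985); Karlin and Ost (1988)). Our aim is to find it when the gaps are chosen freely and the text may have memory.

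The difficulty is that the $ab$ cells of a submatrix may involve as few as $a+b-1$ symbols of the text. This defeats the usual first moment argument. If a memoryless source has a symbol of probability $p>1/2$, then the first $2k$ rows and columns alone contain on average at least $\binom{2k}{k}^2p^{4k}$ biclusters of size $k\times k$. This number grows exponentially in $k$.

We prove that the threshold is nevertheless governed by one function $\Gamma$, built from the probabilities of finite patterns. For every $\psi$-mixing source, and sides $a,b$ of order $\log n\asymp\log m$, an $a\times b$ bicluster appears when $\Gamma(\log n/b,\log m/a)$ crosses $1$. For memoryless sources the law $\log_Q nm$ survives, although the matrix now contains only $n+m-1$ random symbols. When the source is memoryless and $m=n$, we locate the largest square bicluster to within two consecutive integers.

A submatrix of ones in a binary Hankel matrix is a sumset $A+B$ inside a random set, and the closest earlier work is in that language. For cliques in random Cayley sum graphs, which correspond to $A=B$, Green (2005) found the order of magnitude and Green and Morris (2016) the constant. For two different summands, Dahia, Marciano and Souza (2026) proved the upper bound $(3+o(1))\log_{1/\delta}N$, even for $\delta$ as small as a small negative power of $N$. Together with Hernández and Hetzel (2026), this settled a conjecture of Kra et al. (2025). They note that their method does not reach the constant $2$ for large sumsets. For fixed $\delta$, we determine the answer up to an additive constant. In related work, Joos, Larkin and Mattos (2026) study thresholds for $K_{s,t}$ with $st=o(\log N)$ in random Cayley sum graphs. The preprint arXiv:2612.34536 proves, for fair coin tosses on a cyclic group, that all submatrices with sides above a large constant times $\log N$ are nearly balanced.

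We count sets by the linear relations they satisfy, following Green (2005). We also replace structured sets by small random fingerprints, an idea used by Green (2005), Bollobás et al. (2022) and Campos et al. (2024). The main new tool is a trace inequality, Lemma 3.2, which compares the number of ways to place a configuration with the number of sums it uses. It is related in spirit to the rank bounds of Dvir et al. (2012). It has the sharp constant, tolerates missing cells, and accounts for sums that are close without being equal.

Section 2 states the results and Section 3 proves them. One geometric lemma is proved in the Appendix.

## 2 Main Results

Let $X=(X_z)_{z\in\mathbb Z}$ be a fixed stationary source over an alphabet $\mathcal A$ of finite size $V\ge2$, in which every symbol has positive probability. We assume that $X$ is *$\psi$-mixing*: there are numbers $\psi(g)\to0$ such that
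$$|\Pr\{E\cap E'\}-\Pr\{E\}\Pr\{E'\}|\le\psi(g)\Pr\{E\}\Pr\{E'\}$$
whenever $E$ depends on $(X_z)_{z\le0}$ and $E'$ on $(X_z)_{z>g}$. Memoryless sources and irreducible aperiodic Markov chains are examples.

Write $[n]=\{1,\dots,n\}$ and $M=(X_{i+j})_{i\in[n],j\in[m]}$. Throughout, $n\to\infty$ and $\log m\asymp\log n$. Fix a nonempty set $\mathcal B\subseteq\mathcal A$ of allowed symbols. The submatrix $M_{IJ}$ is *matching* if there is a pattern $w\in\mathcal B^J$ with $X_{i+j}=w_j$ for all $i\in I$, $j\in J$. The choice $\mathcal B=\mathcal A$ gives biclusters, and $\mathcal B=\{1\}$ gives sumsets. Let $K_{n,m}$ be the side of the largest square matching submatrix.

**Example 2.1** *Let $X_2\dots X_{11}=xyxyzyxyyy$, $n=7$ and $m=4$. Rows $1,3,7$ of $M$ are*
$$\begin{bmatrix}x&y&x&y\\x&y&z&y\\x&y&y&y\end{bmatrix}.$$
*They match on the columns $1,2,4$, so the pattern $xy{*}y$ occurs three times. The nine matching cells use only eight positions of the text.*

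For $s,t\ge1$ and $\alpha,\beta>0$, define
$$H_{s,t}=-\log\sup_{S,T,w}\Pr\{X_{i+j}=w_j\ \text{ for all } i\in S,\ j\in T\},\qquad \Gamma(\alpha,\beta)=\sup_{s,t\ge1}\frac{t\alpha+s\beta}{H_{s,t}}.$$
The first supremum is over $S,T\subset\mathbb Z$ with $|S|=s$, $|T|=t$, and over $w\in\mathcal B^T$. By (1) below, $0<\Gamma<\infty$.

**Theorem 2.1** *Let $X$ be a $\psi$-mixing source as above. Suppose that $\log n/b\to\alpha$ and $\log m/a\to\beta$, where $0<\alpha,\beta<\infty$.*

*(i) If $\Gamma(\alpha,\beta)<1$, then $M$ has an $a\times b$ matching submatrix with probability $O(n^{-c})$ for some $c>0$.*

*(ii) If $\Gamma(\alpha,\beta)>1$, then $M$ has one whp.*

*Consequently, $K_{n,m}/\Gamma(\log n,\log m)\to1$ in probability.*

For Markov sources, $\Gamma$ is a finite maximum. Let the transition matrix be $\mathbf P$ and the stationary law be $\pi$. Give the arc $x\to y$, for $x,y\in\mathcal B$, the length $-\log\sup_{r\ge1}\mathbf P^r(x,y)$. Then $H_{1,t}$ is the minimum, over walks $x_1\dots x_t$ in $\mathcal B$, of $-\log\pi(x_1)$ plus the length of the walk. Let $h_{\rm cyc}$ be the least mean arc length of a cycle (loops included), and $h_{\rm loop}$ the least length of a loop.

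**Corollary 2.1** *For an irreducible aperiodic Markov source,*
$$\Gamma(\alpha,\beta)=\max\left\{\max_{t\le V}\frac{t\alpha+\beta}{H_{1,t}},\ \frac{\alpha}{h_{\rm cyc}},\ \frac{\beta}{h_{\rm loop}}\right\}.$$
*For a memoryless source, $\Gamma(\alpha,\beta)=(\alpha+\beta)/\log Q$, where $1/Q$ is the largest probability of a symbol in $\mathcal B$. Hence $K_{n,m}\sim\log_Qnm$ in probability.*

For instance, take the symmetric binary chain that repeats its last symbol with probability $\theta\in[1/2,1)$. Then
$$K_{n,n}\sim\max\{2\log_2n,\ \log_{1/\theta}n\}.$$
Memory has no first order effect up to $\theta=1/\sqrt2$, and it determines the answer beyond that point.

For memoryless sources we can be much more precise.

**Theorem 2.2** *Let the source be memoryless, and let $\nu$ be the number of symbols in $\mathcal B$ that have the largest probability $1/Q$. Put*
$$k_0=2\log_Qn-2\log_Q\log_Qn+2\log_Q(e/2)+\log_Q\nu-\tfrac12 .$$
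*Then, for every $\varepsilon>0$, whp $\lfloor k_0-\varepsilon\rfloor\le K_{n,n}\le\lfloor k_0+\varepsilon\rfloor$.*

**Remark:** In a matrix with independent entries, the expected number of $k\times k$ matching submatrices crosses $1$ at $k_0+\frac12+o(1)$. The loss of one half arises because $(I,J)$ and $(I+z,J-z)$ describe the same event in a sequence.

**Corollary 2.2** *Fix $\delta\in(0,1)$, and let $S$ contain each element of $[N]$ independently with probability $\delta$. Whp the largest $k$ such that $A+B\subseteq S$ for two $k$-element sets $A,B$ of positive integers is*
$$2\log_{1/\delta}N-2\log_{1/\delta}\log N+O(1).$$

Indeed, with $\mathcal B=\{1\}$ this number lies between $K_{\lfloor N/2\rfloor,\lfloor N/2\rfloor}$ and $K_{N,N}$. Moreover, $|S|\ge\delta N$ with probability tending to $1/2$. So the same expression bounds from above the function $\phi(\delta,N)$ of Kra et al. (2025), the largest $k$ guaranteed in every subset of $[N]$ of density at least $\delta$.

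## 3 Analysis

There is $h>0$ such that, for every finite $F\subset\mathbb Z$ and every $\xi\in\mathcal A^F$,
$$\Pr\{X=\xi\text{ on }F\}\le e^{-h|F|}.\tag{1}$$
To see this, choose $g$ with $(1+\psi(g))\max_x\Pr\{X_0=x\}<1$, and keep $\lceil|F|/(g+1)\rceil$ sites of $F$ at mutual distances greater than $g$. In particular, $H_{s,t}\ge h(s+t-1)$.

### 3.1 Three lemmas on pairs of sets

Fix an integer $g\ge0$. Let $I\subseteq[n]$ and $J\subseteq[m]$ have sizes $a$ and $b$. A *line* is a row or a column of $I\times J$. Let $\mathcal L=\mathcal L_g(I,J)$ be the space of all $(x,y)\in\mathbb R^I\times\mathbb R^J$ such that
$$x_i+y_j=x_{i'}+y_{j'}\quad\text{whenever}\quad|i+j-i'-j'|\le g.\tag{2}$$
It contains $(\mathbf 1,0)$ and $(0,\mathbf 1)$. Let $d$ be its dimension, and let $d_I$ and $d_J$ be the dimensions of its subspaces $\{y=0\}$ and $\{x=0\}$. Define
$$\operatorname{vol}(I,J)=\begin{cases}d\log m+d_I\log(n/m),&n\ge m,\\ d\log n+d_J\log(m/n),&n<m.\end{cases}$$

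Listing $I$ and $J$ in any order gives a point of $[n]^a\times[m]^b$. The *flat* of this point is the affine subspace cut out by all equations $x_i+y_j-x_{i'}-y_{j'}=c$, with $c\in\{-g,\dots,g\}$, that the point satisfies. It is a translate of $\mathcal L$.

**Lemma 3.1** *There are at most $((2g+1)a^2b^2)^\rho$ flats of codimension $\rho$. A flat of $(I,J)$ contains at most $e^{\operatorname{vol}(I,J)}$ points of $[n]^a\times[m]^b$, or of any translate of this box.*

**Proof:** A flat is determined by $\rho$ of its equations. For the second claim, suppose $n\ge m$. On the flat, $y$ is determined by $d-d_I$ of its coordinates. Given $y$, the vector $x$ is determined by $d_I$ of its coordinates. This leaves at most $m^{d-d_I}n^{d_I}$ points. The case $n<m$ is symmetric. ∎

**Lemma 3.2** *Let $G\subseteq I\times J$ omit at most a fraction $\eta<1/2$ of each line. Partition $G$ into nonempty parts $G_Z$ such that, for every $(x,y)\in\mathcal L$, the function $x_i+y_j$ is constant on each part. For a uniformly chosen cell of $G_Z$, let $t_Z$ and $s_Z$ be the expected numbers of cells of $G_Z$ in its row and in its column. Then*
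$$(1-2\eta)\operatorname{vol}(I,J)\le\sum_Z\left(t_Z\frac{\log n}{b}+s_Z\frac{\log m}{a}\right).$$

**Proof:** We work in $\ell^2(I\times J)$. Let $R$ and $R'$ be the orthogonal projections that average over rows and over columns. Let $\Pi$ be the orthogonal projection onto the span of the indicators of the parts. Then
$$\operatorname{tr}(\Pi R)=\sum_Z\sum_{i\in I}\frac{|G_Z\cap(\{i\}\times J)|^2}{b\,|G_Z|}=\sum_Z\frac{t_Z}b,\qquad\operatorname{tr}(\Pi R')=\sum_Z\frac{s_Z}a.$$

The functions $f(i,j)=x_i+y_j$ with $(x,y)\in\mathcal L$ form a space $\mathcal F$ of dimension $d-1$ that contains the constants. For $f\in\mathcal F$ we have $\Pi f=f1_G$. Represent $f$ with $\sum_jy_j=0$, so that $\|f\|^2=b\|x\|^2+a\|y\|^2$. Then
$$\sum_{(i,j)\notin G}f(i,j)^2\le2\sum_{(i,j)\notin G}(x_i^2+y_j^2)\le2\eta\|f\|^2.$$
Hence $\operatorname{tr}(\Pi E)\ge(1-2\eta)\operatorname{rank}E$ for every orthogonal projection $E$ onto a subspace of $\mathcal F$.

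The range of $R$ contains a $d_I$-dimensional subspace of $\mathcal F$. So $(1-2\eta)d_I\le\operatorname{tr}(\Pi R)$, and likewise $(1-2\eta)d_J\le\operatorname{tr}(\Pi R')$.

Finally, $R+R'$ is the sum of two projections: one onto all functions of the form $x_i+y_j$, and one onto the constants. The range of the first contains $\mathcal F$. Therefore
$$(1-2\eta)\big((d-1)+1\big)\le\operatorname{tr}\big(\Pi(R+R')\big).$$
Substituting these three bounds into the definition of $\operatorname{vol}$ proves the lemma. ∎

Take $g=0$ and $n=m$, and partition the cells by their sum, so that $s_Z=t_Z=1$. If each line has at most a fraction $\eta$ of its sums outside a set $F$, the lemma gives
$$(1-2\eta)\,d\le|F|\left(\frac1a+\frac1b\right).\tag{3}$$

When $I+J$ is small, the number of flats in Lemma 3.1 is too large for our purposes. We then pass to a much smaller pair.

**Lemma 3.3** *Let $a\asymp b$, let $k=\max\{a,b\}$ be large, and suppose $|I+J|\le k^{1.1}$. There are $I'\subseteq I_0\subseteq I$ and $J'\subseteq J_0\subseteq J$ such that:*

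*(a) $|I\setminus I_0|+|J\setminus J_0|\le k^{0.8}$ and $|I'|+|J'|=O(k^{6/7})$;*

*(b) each line of $I_0\times J_0$ has at most $k^{0.8}$ cells whose sum is not in $I'+J'$;*

*(c) $\operatorname{vol}(I',J')=\operatorname{vol}(I_0,J_0)$.*

**Proof:** Call a sum *rare* if it has fewer than $\sqrt k$ representations in the current rectangle. While some line has more than $k^{0.8}$ cells with rare sums, delete that line and charge these cells to their sums. Each sum is charged fewer than $\sqrt k$ times, so at most $k^{1.1+0.5-0.8}=k^{0.8}$ lines are deleted. Let $I_0\times J_0$ be what remains.

For each $i\in I_0$ there are $\Omega(k^{3/2})$ triples $(j,i',j')$ with $i=i'+j'-j$ and $i'\ne i$. Any two entries of such a triple determine the third, so a line belongs to at most $2k$ of them. Hence there are $\Omega(\sqrt k)$ pairwise disjoint triples. The same holds for each column.

Sample the lines of $I_0\times J_0$ independently with probability $k^{-1/7}$. A given line has no fully sampled triple with probability $\exp(-\Omega(k^{1/14}))$. A given sum that is not rare has no sampled representation with probability at most $\exp(-k^{3/14})$. So there is a sample of $r=O(k^{6/7})$ lines for which neither failure occurs. Any pair $(I',J')$ containing this sample satisfies (b).

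For each unsampled line, fix one sampled triple. It gives an equation of type (2), the *defining equation* of the line, which expresses its coordinate through sampled ones. After substitution, every equation (2) of $(I_0,J_0)$ becomes an equation in the $r$ sampled coordinates. Choose at most $r$ of these equations that span the rest, and add their at most $4r$ lines to the sample.

The space $\mathcal L_g(I_0,J_0)$ has dimension at most $r$. Add at most $r$ rows whose coordinates determine $x$ on this space, and at most $r$ columns whose coordinates determine $y$. Call the result $(I',J')$. It has at most $7r$ lines, which gives (a).

The restriction map $\mathcal L_g(I_0,J_0)\to\mathcal L_g(I',J')$ is injective, since the sample determines all coordinates. It is also surjective. An element of the target satisfies the defining equations of its own lines and the chosen spanning equations, so the remaining defining equations extend it. By the last addition of lines, the map preserves $d_I$ and $d_J$ as well. This gives (c). ∎

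### 3.2 Proof of Theorem 2.1

Write $\Gamma=\Gamma(\alpha,\beta)$ and $k=\max\{a,b\}$, so that $a\asymp b\asymp\log n$.

**Proof of (i):** Choose $g$ and $\gamma$ such that $\psi=\psi(g)<1$ and
$$\Gamma\cdot\left(1+\frac1h\log\frac{1+\psi}{1-\psi}\right)<\gamma<1.\tag{4}$$
Consider any $a\times b$ pair $(I,J)$ and pattern $w$ that match with positive probability. Then $\xi(i+j)=w_j$ is a well-defined word on $I+J$. For $E\subseteq I+J$, put
$$U(E)=-\log\Pr\{X=\xi\text{ on }E\}.$$

If $|I+J|\le k^{1.1}$, apply Lemma 3.3. Otherwise let $I'=I_0=I$ and $J'=J_0=J$. Put $F=I'+J'$, and call $(I',J',w|_{J'})$ a *witness*. It matches with probability $e^{-U(F)}$. In both cases $|F|\ge b/2$, and by (1), uniformly over witnesses,
$$U(F)\ge hb/2,\qquad(|I'|+|J'|)\log k=o(U(F)).\tag{5}$$
We claim that, for large $n$, every witness satisfies
$$\operatorname{vol}(I',J')\le\gamma\,U(F).\tag{6}$$

This claim finishes the proof. By (5), (6) and Lemma 3.1, there are at most $e^{(\gamma+o(1))z}$ witnesses with $z-1<U(F)\le z$, including the choices of sizes and pattern. So some witness matches with probability at most
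$$\sum_{z\ge hb/2}e^{(\gamma+o(1))z-z+1}=O(n^{-c}).$$

It remains to prove (6). Let $\mathcal L=\mathcal L_g(I_0,J_0)$. Call two rows $i,i'$ equivalent if $x_i=x_{i'}$ throughout $\mathcal L$, and define equivalence of columns in the same way. Call two sums $i+j$ and $i'+j'$ equivalent if $x_i+y_j=x_{i'}+y_{j'}$ throughout $\mathcal L$. A *block* is the product $S\times T$ of a row class and a column class. All sums of a block are equivalent. Conversely, two cells of one line with equivalent sums lie in the same block.

Let $\tau=k^{-1/24}$, and call a cell *missing* if its sum is not in $F$. At most a fraction $\tau^4$ of each line is missing. Call a block *good* if at most a fraction $\tau^2$ of its cells is missing. Averaging over the lines of one class shows that the union $G$ of the good blocks omits at most a fraction $\tau^2$ of each line.

Partition $G$ according to the class $Z$ of the sum. A cell of a good block $S\times T$ has exactly $|T|$ cells of its part in its row, and $|S|$ in its column. So Lemma 3.2 gives
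$$\operatorname{vol}(I_0,J_0)\le(1+o(1))\sum_Z\ \max_{S\times T\subseteq G_Z}\big(|T|\alpha+|S|\beta\big),\tag{7}$$
where the maximum is over blocks.

Next we show that every good block $S\times T$, of size $s\times t$ and with sums in $Z$, satisfies
$$t\alpha+s\beta\le(1+o(1))\,\Gamma\,U(Z\cap F).\tag{8}$$
If $st<\tau^{-2}$, no cell of the block is missing. Then $U(Z\cap F)\ge H_{s,t}$, and (8) follows from the definition of $\Gamma$.

Otherwise $s+t\ge1/\tau\to\infty$. Among the $\lceil\tau s\rceil$ smallest rows of the block, some row $i_0$ has at most $\tau t$ missing cells. Among its $\lceil\tau t\rceil$ largest columns, some column $j_0$ has at most $\tau s$. Consider two groups of non-missing cells of the block:

- the cells $(i_0,j)$ with $j\le j_0$, which number $t'\ge(1-2\tau)t$;
- the cells $(i,j_0)$ with $i>i_0+g$, which number $s'\ge(1-2\tau)s-g-1$.

Every sum in the second group exceeds every sum in the first by more than $g$. With the convention $H_{0,1}=0$, mixing gives
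$$U(Z\cap F)\ge H_{1,t'}+H_{s',1}-\log(1+\psi)\ge\frac{t'\alpha+s'\beta}{\Gamma}-1.$$
This proves (8).

Finally, cut $F$ into runs at all gaps larger than $g$. By (2), each run lies in a single class $Z$. Apply the mixing upper bound to the runs of $F$, and the mixing lower bound to the runs of each $Z\cap F$. There are at most $|F|\le U(F)/h$ runs, so
$$\sum_ZU(Z\cap F)\le U(F)\left(1+\frac1h\log\frac{1+\psi}{1-\psi}\right).$$
Together with (4), (7), (8) and Lemma 3.3(c), this proves (6).

**Proof of (ii):** We first derive a second moment bound for a memoryless source with $\nu$ designated symbols, each of probability $p$. It will be used again in Section 3.4.

Call a point $(I,J)\in[n]^a\times[m]^b$ *generic* if its coordinates satisfy no nontrivial homogeneous integer relation whose coefficients have total absolute value at most $8$. A fraction $1-o(1)$ of all points is generic, and a generic point has $ab$ distinct sums. Let $W$ count the matching triples $(I,J,w)$ with $(I,J)$ generic and $w$ composed of designated symbols.

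Fix one such triple and choose another, $(I',J',w')$, uniformly. Their *overlap graph* has the lines of $(I',J')$ as vertices. Its edges are the cells whose sums lie in $I+J$. Consider the joint probability of the two matches, divided by the product of their probabilities and averaged over $w'$. It is at most
$$\prod p^{-\kappa}\nu^{-v},$$
where the product is over components with $u\ge1$ rows, $v\ge1$ columns and $\kappa\le uv$ edges.

Describe each component by a *certificate*: one spanning tree of our choice, the sums on the edges of that tree, and the number $\kappa$. There are $k^{O(u+v)}$ certificates with given $u,v$. For independent uniform coordinates, the tree has the prescribed sums with probability at most $n^{-u}m^{-(v-1)}$, because one column determines all its other vertices. Vertex-disjoint trees behave independently. Summing over sets of certificates gives
$$\frac{\mathbf E[W^2]}{(\mathbf E W)^2}\le(1+o(1))\max_{(I,J)}\exp\Big(\sum_{\text{certificates}}n^{-u}m^{-(v-1)}p^{-\kappa}\nu^{-v}\Big).\tag{9}$$
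If the sum is $o(1)$, then $W>0$ whp by Chebyshev's inequality.

Now let $\nu=1$ and suppose $\log(1/p)\le(1-2\varepsilon)(\log n/b+\log m/a)$ for some fixed $\varepsilon>0$. For $u\le a$ and $v\le b$,
$$uv\log(1/p)\le(1-2\varepsilon)(u\log n+v\log m).$$
If $v\ge1/\varepsilon$, the right side is at most $(1-\varepsilon)(u\log n+(v-1)\log m)$. If $v<1/\varepsilon$, the left side is $o(u\log n)$. Hence the sum in (9) is at most
$$\sum_{u,v\ge1}k^{O(u+v)}\big(n^um^{v-1}\big)^{-\varepsilon}=o(1).$$
Thus a Bernoulli($p$) sequence whp has an $a\times b$ submatrix of ones when $\alpha+\beta>\log(1/p)$.

Return to the mixing source. Since $\Gamma>1$, there are sets $S,T$ of sizes $s,t$ and a pattern $w$ that match with a probability $p_0$ satisfying $t\alpha+s\beta>\log(1/p_0)$. By stationarity we may take $S,T\subseteq[D]$ for some $D$. Choose $g$ so large that the inequality also holds for $p=(1-\psi(g))p_0$, and let $L=2D+g$.

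Let $Y_z$ be the indicator that $X_{Lz+i+j}=w_j$ for all $i\in S$, $j\in T$. Given the earlier indicators, $Y_z=1$ with probability at least $p$. So $Y$ stochastically dominates a Bernoulli($p$) sequence. By the Bernoulli case, whp $Y=1$ on $I_1+J_1$ for some
$$I_1\subseteq[\lfloor n/L\rfloor-1],\quad J_1\subseteq[\lfloor m/L\rfloor-1],\quad|I_1|=\lceil a/s\rceil,\quad|J_1|=\lceil b/t\rceil .$$
The rows $\{Lz+i:z\in I_1,\ i\in S\}$ and the columns $\{Lz+j:z\in J_1,\ j\in T\}$ then form a matching submatrix of size at least $a\times b$. This proves (ii).

The function $\Gamma$ is monotone and homogeneous of degree one, hence continuous. Applying (i) and (ii) along subsequences on which $\log m/\log n$ converges gives the statement about $K_{n,m}$. ∎

### 3.3 Proof of Corollary 2.1

Let $\Gamma^*$ be the stated maximum. Since $H_{1,t}/t\to h_{\rm cyc}$ and $H_{s,1}/s\to h_{\rm loop}$, both limits are positive by (1), and $\Gamma\ge\Gamma^*$.

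Conversely, the first row of $S\times T$ followed by its last column is an increasing sequence of sites. The Markov property therefore gives $H_{s,t}\ge H_{1,t}+(s-1)h_{\rm loop}$. Removing cycles from an optimal walk gives $H_{1,t}\ge H_{1,t'}+(t-t')h_{\rm cyc}$ for some $t'\le\min\{t,V\}$. Hence
$$\Gamma^*H_{s,t}\ge(t'\alpha+\beta)+(t-t')\alpha+(s-1)\beta=t\alpha+s\beta .$$
For a memoryless source, $H_{1,t}=t\log Q$ and $h_{\rm cyc}=h_{\rm loop}=\log Q$. ∎

### 3.4 Proof of Theorem 2.2

Here $m=n$, $g=0$, $p=1/Q$ and $k=k_0+O(1)$. With $p_x$ the probability of the symbol $x$, put
$$P_k=\sum_{x\in\mathcal B}p_x^k,\qquad\lambda=n\sqrt{P_k},\qquad\Lambda=\frac{n^{2k-1}P_k^k}{k!^2}=\frac{\lambda^{2k}}{n\,k!^2}.$$
Then $P_k=\nu p^k(1+O(e^{-ck}))$ for some $c>0$. Also $\lambda\asymp k$ and $n=e^{\Theta(k)}$. By Stirling's formula,
$$\Lambda=Q^{k(k_0-k+o(1))}.\tag{10}$$

We use two classical inequalities for finite sets in a real vector space, where $\dim$ is affine dimension. The lemma of Freiman (1973) states that
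$$|E+E|\ge(r+1)|E|-\binom{r+1}2\qquad\text{if }\dim E=r.\tag{11}$$
Ruzsa (1994) proved that
$$|A+B|\ge|A|+\sum_{t=1}^{|B|-1}\min\{r,|A|-t\}\qquad\text{if }|B|\le|A|\text{ and }\dim(A+B)=r.\tag{12}$$
We also need the following stability statement, proved in the Appendix.

**Lemma 3.4** *Let $A,B$ be $k$-element subsets of a real vector space, and let $1\le\ell=O(\log k)$. If $\dim(A+B)\ge k-\ell$ and $|A+B|\le k^2/2+\ell k$, then some translate of $A$ contains $k-O(\ell)$ points of $B$.*

**Upper bound:** Let $k=\lfloor k_0+\varepsilon\rfloor+1$, so that $\Lambda=e^{-\Omega(k)}$ by (10). For a $k\times k$ pair $(I,J)$, put
$$\rho=2k-d,\qquad\sigma=2|I+J|/k-d.$$
By (3), $\sigma\ge0$.

Join two sums when they occur in a common column. The components of $I+J$ then have at least $k$ elements each, and a match forces $X$ to be a constant from $\mathcal B$ on each component. Since $P_r\le P_k^{r/k}$ for $r\ge k$, the pair matches with probability at most $P_k^{|I+J|/k}=(\lambda/n)^{d+\sigma}$.

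The shifts $(I+z,J-z)$ have the same flats and describe the same event. For $0\le z\le n/k$ they lie in a fixed box of side at most $n(1+1/k)$. Each pair can be listed in $k!^2$ orders. So, by Lemma 3.1, a family of pairs that uses $\Phi$ flats of dimension $d$ describes $O(k)\Phi n^{d-1}/k!^2$ events. If these pairs also have the same $\sigma$, the probability that one of them matches is at most
$$O(k)\,\Phi\,\lambda^{-\rho}(\lambda/n)^\sigma\Lambda.\tag{13}$$

There are $O(k^3)$ values of $(d,\sigma)$. We always have $\Phi\le k^{4\rho}$, and $\lambda/n=e^{-\Omega(k)}$. Thus, for a large constant $C$, the pairs with $\sigma\ge C\rho\log k/k$ contribute $k^{O(1)}\Lambda=o(1)$. We may now assume
$$\sigma<C\rho\,\frac{\log k}{k}\le2C\log k.\tag{14}$$

Let $A$ and $B$ be the sets of coordinate functionals $x_i$ and $y_j$ on $\mathcal L$. The space $\mathcal L$ contains $(\mathbf 1,0)$, $(0,\mathbf 1)$ and the point given by $x_i=i$, $y_j=j$. Hence these $2k$ functionals are distinct, and
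$$|A+B|=|I+J|,\qquad\dim(A\cup B)=d-1,\qquad\dim(A+B)=d-2.$$
Apply (11) to $E=A\cup B$, for which $|E+E|\le k(k+1)+|A+B|$. This gives $|A+B|\ge k^2-\binom{\rho+1}2$. From this bound and from (12), respectively,
$$\sigma\ge\frac{\rho(k-1-\rho)}k,\qquad\sigma\ge\frac{(d-2)(k+1-d)}k.$$
By (14), the first inequality forces $d\le k+O(\log k)$. The second then leaves two cases.

*Case 1: $d=k+O(\log k)$.* Here $|A+B|=k(d+\sigma)/2=k^2/2+O(k\log k)$. Lemma 3.4 pairs off $k-O(\log k)$ rows with columns so that $x_i-y_j$ is the same functional for all paired $(i,j)$.

There are $k!\,k^{O(\log k)}$ such pairings of coordinates. Each supplies $k-O(\log k)$ independent equations of the flat, and $O(\log k)$ further equations determine the flat. So $\Phi\le k!\,k^{O(\log k)}$, and (13) is at most
$$k^{O(\log k)}\,k!\,\lambda^{-k}\Lambda=k^{O(\log k)}(\Lambda/n)^{1/2}=e^{-\Omega(k)}.$$

*Case 2: $d=O(\log k)$.* Here $|I+J|=O(k\log k)$. Take $(I',J')$ from Lemma 3.3, with dimension $d'$, and let $F=I'+J'$. Applying (3) to $(I_0,J_0)$ gives
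$$d'\le(1+O(k^{-0.2}))\,2|F|/k=2|F|/k+o(1).$$
By Lemma 3.1 and the shift argument, the pairs $(I',J')$ with given $d'$ and $|F|$ describe at most $e^{o(k)}n^{d'-1}$ events. Each event has probability at most
$$V^{|J'|}p^{|F|}\le e^{o(k)}(\lambda/n)^{2|F|/k}=e^{o(k)}n^{-2|F|/k}.$$
The total contribution is $n^{-1+o(1)}$.

Hence $K_{n,n}<k$ whp.

**Lower bound:** Let $k=\lfloor k_0-\varepsilon\rfloor$, so that $\Lambda=e^{\Omega(k)}$. We bound the sum in (9) with $a=b=k$. Put $z=u+v$. Since $p^{-k/2}\le n$, the certificates with given $u,v,\kappa$ contribute at most
$$k^{O(z)}\,n^{-(z-1-2\kappa/k)},\qquad\text{where }\kappa\le z^2/4.$$

For $2\le z\le k$ we have $z-1-2\kappa/k\ge z/4$, so these terms sum to $o(1)$.

For $z>k$ we have
$$z-1-2\kappa/k\ge\frac{k^2-\kappa}{2k}-1.$$
This is immediate if $\kappa\le k^2/4$, and it follows from $z\ge2\sqrt\kappa$ otherwise. Let $\ell=C\log k$ with $C$ large. Since $n=e^{\Theta(k)}$, the terms with $z>k$ and $\kappa\le k^2-\ell k$ also sum to $o(1)$.

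There remain the components that omit at most $\ell k$ of the $k^2$ cells. For these we choose the spanning tree with care. Map each edge to the cell of $I\times J$ with the same sum. This map is injective because $(I',J')$ is generic.

The sums $c_1,c_2,c_3,c_4$ around a $4$-cycle satisfy $c_1+c_3=c_2+c_4$. Since $(I,J)$ is generic, the cell of $c_2$ takes its row and its column from those of $c_1$ and $c_3$. It differs from the cell of $c_3$, so it shares a line with the cell of $c_1$. Thus adjacent edges of a $4$-cycle have images in a common line.

Choose a row $i_0$ that omits at most $\ell$ cells, and an adjacent column $j_0$ that omits at most $2\ell$. All but $O(\ell)$ columns are adjacent to $i_0$ and omit fewer than $k/3$ cells. Any two edges from $i_0$ to these columns lie on a $4$-cycle. Their images therefore share lines in pairs, so they all lie in one line of $I\times J$. The same holds for all but $O(\ell)$ edges at $j_0$.

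Extend this double star to a spanning tree, using $O(\ell)$ further edges. The number of resulting certificates is at most $k!^2k^{O(\ell)}$. Since $k-u$ and $k-v$ are at most $\ell$, and $np^k<1$, each certificate contributes at most
$$n^{1-u-v}p^{-uv}\nu^{-v}\le e^{O(\ell^2)}\,n^{1-2k}p^{-k^2}\nu^{-k}.$$
Their total is $e^{O(\log^2k)}/\Lambda=o(1)$. Hence $W>0$ whp, and $K_{n,n}\ge k$. ∎

## Appendix: Proof of Lemma 3.4

We first show that $A$ is almost affinely independent. Let $r=\dim A$ and $q=\dim(A+B)-r$, so that $k-r\le q+\ell$. Split $B$ according to the cosets of the linear span of $A-A$. There are at least $q+1$ parts $B_j$, and the sets $A+B_j$ are disjoint and have dimension $r$. In particular $(q+1)k\le|A+B|$, so $q\le0.6k$ for large $k$.

Apply (12) to each part. Its first element contributes $k$, and its $(t+1)$-st element contributes $\min\{r,k-t\}$. Set aside the first elements of $q$ parts, and list the other $k-q$ elements part by part. The $t$-th element of this list contributes at least $\min\{r,k-t\}$. Therefore
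$$|A+B|\ge qk+\sum_{t=1}^{k-q}\min\{r,k-t\}\ge qk+\binom k2-\binom q2-\binom{k-r}2\ge\frac{k^2}2+q(k-q)-O(\ell k).$$
It follows that $q=O(\ell)$. So $A$ contains an affinely independent set $A_0$ of size $k-O(\ell)$.

Two distinct translates of $A_0$ share at most one point. For $c\in A_0+B$, let $\mu(c)$ be the number of translates $A_0+y$, $y\in B$, that contain $c$. Then
$$\sum_c\binom{\mu(c)}2\le\binom k2,\qquad\sum_c(\mu(c)-1)=k|A_0|-|A_0+B|\ge\frac{k^2}2-O(\ell k).$$
The quantity $3(\mu-1)-2\binom\mu2=(\mu-1)(3-\mu)$ equals $1$ at $\mu=2$ and is at most $0$ at every other positive integer. Hence at least $k^2/2-O(\ell k)$ points have $\mu(c)=2$.

Join $y,y'\in B$ if their translates share a point with $\mu(c)=2$. This graph lacks only $O(\ell k)$ edges. So it has two adjacent vertices $y_0,y_1$, each of degree $k-O(\ell)$, and these have $k-O(\ell)$ common neighbours.

Every neighbour $y$ of $y_0$ has the form $y=y_0+x-x'$ with distinct $x,x'\in A_0$, the shared point being $y_0+x$. That point lies in no third translate, so different neighbours have different $x$.

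Write $y_1=y_0+x_1-x_1'$, and let $y=y_0+x-x'$ be a common neighbour. Then
$$x-x'-x_1+x_1'=y-y_1\in A_0-A_0.$$
By affine independence, one of $x,x_1'$ must equal one of $x',x_1$. Since $x\ne x'$, $x_1\ne x_1'$ and $x\ne x_1$, we get $x'=x_1'$. Thus all common neighbours lie in the translate $A_0+y_0-x_1'$. ∎
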